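\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}

\begin{document}

\title{Fast Decoding of Generalized Reed-Solomon Codes and Alternant Codes over $GF(2^m)$:\\ A Short Proof by Partial Fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang, Han, Pei, and Chen showed that an $(n,k)$ generalized Reed-Solomon (GRS) code over $GF(2^m)$ with $n>2^{m-1}$, and hence its alternant subcode, can be decoded from $\lfloor (n-k)/2\rfloor$ errors in $O(n\log(n-k)+(n-k)\log^2(n-k))$ field operations. This paper gives a short and self-contained proof of their theorem, including the key equation solver. The syndrome is sampled on an additive coset in $GF(2^{2m})$ that contains no code locator. There it agrees with a rational function whose poles are the error locations and whose residues give the error values. All functions are kept in partial fraction form, so every decoding step rests on one halving identity, and no special polynomial basis, inverse transform, or polynomial division is needed. The description of the syndrome by the inverse Fourier transform also receives a short proof. The bound is asymptotic, and no gain in the constant factor is claimed.
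\end{abstract}

\begin{IEEEkeywords}
generalized Reed-Solomon codes, alternant codes, Goppa codes, decoding algorithms, partial fractions, rational interpolation
\end{IEEEkeywords}

\section{Introduction}

Reed-Solomon (RS), BCH, and Goppa codes are all generalized Reed-Solomon (GRS) codes or subfield subcodes of them, so one GRS decoder serves applications from storage to the McEliece cryptosystem. Correctness of such a decoder has elementary proofs, for example through the Welch-Berlekamp equation \cite{WB} or as in \cite{Ber}. Proving a sharp complexity bound takes more work. In characteristic two, the usual tool is an additive fast Fourier transform (FFT) \cite{GM,LCH}. Bernstein, Chou, and Schwabe \cite{McBits} used such a transform to find roots, and its transpose to compute syndromes. With the Lin-Chung-Han (LCH) polynomial basis \cite{LCH}, the complexity
\begin{equation}\label{eq:bound}
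O(n\log(n-k)+(n-k)\log^2(n-k))
\end{equation}
was reached for certain RS codes in \cite{LAH,TH}. Tang, Han, Pei, and Chen \cite{THPC} extended \eqref{eq:bound} to all GRS and alternant codes over $GF(2^m)$, under the assumption $n>2^{m-1}$ made in their Section IV.

The proof in \cite{THPC} has several layers. Two division lemmas identify the syndrome with the top part of an inverse FFT (IFFT), and a further lemma shows how to compute that part. These rest on two identities from \cite{LAH}. When $n-k$ is not a power of two, transforms of arbitrary length are needed. Those transforms and the fast key equation solver are imported from \cite{TH}, where the solver is developed through irreducible bases of polynomial modules.

In this paper, we prove the same theorem without any of these results. Two choices make this possible. First, we sample the syndrome on a full additive coset that \emph{avoids} the code locators. The samples are then explicit sums of partial fractions. Moreover, superfluous roots produced by the solver fall inside the coset, where they are harmless, so we never have to prove that a solution is minimal. Second, we keep every function as a sum of partial fractions. Multiplying or differentiating such sums then reduces to evaluating them, which takes a single halving identity.

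The ingredients have precedents. The generalized syndrome is from \cite{AF}, and its use with subspace polynomials, one coset at a time, follows \cite{LAH,THPC}. Viewing errors as poles goes back to Goppa codes \cite[Ch.~12]{MS} and is related to the Cauchy form of GRS codes \cite{RL}. It is used in \cite[Sec.~3.2]{Wang}, with the fast Euclidean algorithm, to obtain a quasi-linear bound. Our halving map is that of the additive FFT \cite{GM}, and computing without polynomial coefficients is a theme of \cite{ECFFT}. The solver is the known divide-and-conquer recursion of Beckermann and Labahn \cite{BL}; see \cite{Nie,TH,NST} for interpolation versions and \cite{OP} for a related algorithm for rational matrix functions. What we add is a way of combining these ideas that leaves little to prove.

Our contributions are the following.
\begin{enumerate}
\item We prove \eqref{eq:bound} for correcting $\lfloor (n-k)/2\rfloor$ errors in any GRS or alternant code over $GF(2^m)$ with $n>2^{m-1}$. The proof consists of four short lemmas and uses only elementary algebra.
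\item We derive the IFFT characterization of the syndrome in \cite{THPC} from one degree estimate. The decoder does not depend on it.
\end{enumerate}

Section~\ref{sec:pre} introduces the codes and the halving identity. Section~\ref{sec:syn} treats the syndrome, and Section~\ref{sec:dec} proves the main theorem. Section~\ref{sec:goppa} applies it to Goppa codes, and Section~\ref{sec:con} closes with open issues.

\section{Preliminary}\label{sec:pre}

Let $\F=GF(2^m)$ and $\K=GF(2^{2m})$. Complexity means the number of arithmetic operations and zero tests in $\F$. An element of $\K$ is a pair of elements of $\F$, and an operation in $\K$ costs $O(1)$ operations in $\F$. We may therefore count operations in $\K$. We set $\deg 0=-\infty$.

\subsection{GRS Codes and Alternant Codes}

Let $\alpha_0,\dots,\alpha_{n-1}\in\F$ be distinct locators, let $y_0,\dots,y_{n-1}\in\F$ be nonzero, and let $0<k\le n$. The corresponding $(n,k)$ GRS code is the set of $\mathbf c\in\F^n$ with
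\begin{equation}\label{eq:check}
\sum_{i=0}^{n-1}c_iy_i\alpha_i^l=0,\qquad 0\le l<n-k.
\end{equation}
Its binary codewords form the associated alternant code, which any decoder for the GRS code also decodes. As in \cite{THPC}, both codes are given by the $\alpha_i$ and $y_i$, and $k$ always denotes the dimension of the GRS code. Put $t=\lfloor (n-k)/2\rfloor$. We assume $n-k\ge2$, since otherwise $t=0$ and there is nothing to correct.

\subsection{Cauchy Sums}

A \emph{block} is a coset of an additive subgroup of $\K$. Two blocks are \emph{parallel} if they are distinct cosets of the same subgroup. The union of two parallel blocks is a block, and every block with more than one element is such a union. For a block $A$, let $T_A(x)=\prod_{a\in A}(x-a)$. A \emph{Cauchy sum on $A$} is a rational function
\begin{equation*}
h(x)=h_\infty+\sum_{a\in A}\frac{h_a}{x-a},
\end{equation*}
stored as its coefficients $h_\infty,h_a\in\K$. By partial fractions, these are exactly the functions $p/T_A$ with $p\in\K[x]$ and $\deg p\le|A|$. (This is the barycentric form of $p$.)

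\begin{lemma}\label{lem:cauchy}
Let $A$ and $B$ be parallel blocks of size $\ell$. Let $h$ be a Cauchy sum on $A$, and $g$ a Cauchy sum on $B$. Then $O(\ell\log 2\ell)$ operations suffice to compute (i) the values of $h$ on $B$, (ii) the values of the derivative $h'$ on $B$, and (iii) the product $gh$ as a Cauchy sum on $A\cup B$.
\end{lemma}

\begin{IEEEproof}
(i) We may assume $h_\infty=0$ and $\ell>1$. Take $v\ne0$ in the subgroup underlying $A$ and $B$. The map $\varphi(x)=x(x+v)$ is additive with kernel $\{0,v\}$, so $\varphi(A)$ and $\varphi(B)$ are parallel blocks of size $\ell/2$. Since $\varphi(x)-\varphi(a)=(x-a)(x-a+v)$,
\begin{equation}\label{eq:halve}
h(x)=x\sum_{a\in A}\frac{h_a}{\varphi(x)-\varphi(a)}+\sum_{a\in A}\frac{(v-a)h_a}{\varphi(x)-\varphi(a)}.
\end{equation}
After the terms for $a$ and $a+v$ are merged, this leaves two Cauchy sums on $\varphi(A)$ to be evaluated on $\varphi(B)$. The cost satisfies $C(\ell)\le2C(\ell/2)+O(\ell)$, which gives the bound.

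(ii) In characteristic two, $h'(x)=\sum_a h_a/(x^2-a^2)$. Squaring is an automorphism of $\K$, so it maps $A$ and $B$ to parallel blocks, and (i) applies.

(iii) The product has constant term $g_\infty h_\infty$, residue $h_ag(a)$ at $a\in A$, and residue $g_bh(b)$ at $b\in B$. Apply (i) twice.
\end{IEEEproof}

No searching is hidden here. List a block as $a_0+j_0u_0+j_1u_1+\cdots$ for $j=0,1,\dots$, where $u_0,u_1,\dots$ is a basis of its subgroup and $j_0,j_1,\dots$ are the binary digits of $j$. With $v=u_0$, the map $\varphi$ merges adjacent entries and yields a list of the same kind. The two halves of a list are parallel blocks.

\section{Generalized Syndrome}\label{sec:syn}

This section shows that, on a suitable block, the syndrome agrees with a rational function that displays the errors. Let the received vector be $\mathbf r=\mathbf c+\mathbf e\in\F^n$, where $\mathbf c$ satisfies \eqref{eq:check} and $E=\{i\mid e_i\ne0\}$ has at most $t$ elements.

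Let $\epsilon=2^\mu$ be the least power of two with $\epsilon\ge n-k$, so that $\mu\le m$ and $\epsilon<2(n-k)$. Let $v_0,\dots,v_{m-1}$ be a basis of $\F$ over $GF(2)$, and let $V$ be the span of $v_0,\dots,v_{\mu-1}$. Fix $\beta\in\K\setminus\F$ and put
\begin{equation*}
\Omega=\beta+V,\qquad T=T_\Omega .
\end{equation*}
Thus $T$ has degree $\epsilon$ and \emph{no root in $\F$}. Following \cite{AF}, but allowing $\deg T>n-k$, define
\begin{equation}\label{eq:S}
S(x)=\sum_{i=0}^{n-1}r_iy_i\frac{T(x)-T(\alpha_i)}{x-\alpha_i}.
\end{equation}
Only its values on $\Omega$ are needed. As the characteristic is two, they are
\begin{equation}\label{eq:Sb}
S(b)=\sum_{i=0}^{n-1}\frac{r_iy_iT(\alpha_i)}{b-\alpha_i},\qquad b\in\Omega.
\end{equation}

\begin{lemma}\label{lem:syn}
There is a polynomial $g$ with $\deg g<\epsilon-(n-k)$ such that $S$ agrees on $\Omega$ with
\begin{equation}\label{eq:R}
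R(x)=g(x)+\sum_{i\in E}\frac{e_iy_iT(\alpha_i)}{x-\alpha_i}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The syndrome is linear in $\mathbf r$. By \eqref{eq:Sb}, the contribution of $\mathbf e$ agrees on $\Omega$ with the sum in \eqref{eq:R}. Let $g$ be the contribution of $\mathbf c$ to \eqref{eq:S}. The quotient $(T(x)-T(u))/(x-u)$ is a combination of monomials $x^ju^l$ with $j+l<\epsilon$. When we put $u=\alpha_i$, multiply by $c_iy_i$, and sum over $i$, the terms with $l<n-k$ vanish by \eqref{eq:check}. The others have $j<\epsilon-(n-k)$.
\end{IEEEproof}

Write $R=z/\lambda$ with $\lambda(x)=\prod_{i\in E}(x-\alpha_i)$. Then $\deg z<|E|+\epsilon-(n-k)\le\epsilon-t$. We obtain the key equation
\begin{equation}\label{eq:key}
S(b)\lambda(b)=z(b)\quad(b\in\Omega),\qquad \deg\lambda\le t,\quad \deg z<\epsilon-t.
\end{equation}

The decoder needs nothing more from this section. For completeness, we also recover the IFFT characterization of \cite{THPC}. Let $\omega_j=\sum_l j_lv_l$, where the $j_l$ are the binary digits of $j$. Put $s_\tau(x)=\prod_{j<2^\tau}(x-\omega_j)$ and $X=\prod_{\tau=\mu}^{m-1}s_\tau$. Let $f$ be the IFFT of the scaled received vector, that is, the polynomial of degree less than $2^m$ that equals $r_iy_i$ at $\alpha_i$ and vanishes elsewhere on $\F$.

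\begin{proposition}\label{prop:ifft}
Let $s_\mu=\Theta\Delta$ with $\Theta,\Delta\in\F[x]$. The syndrome \eqref{eq:S} formed with $\Theta$ in place of $T$ is the quotient in the division of $f$ by $X\Delta$.
\end{proposition}

\begin{IEEEproof}
Since $s_m=x^{2^m}-x$ has derivative $1$, we have $f/s_m=\sum_i r_iy_i/(x-\alpha_i)$. The syndrome is therefore the polynomial part of $\Theta f/s_m$. From $s_{\tau+1}(x)=s_\tau(x)s_\tau(x+v_\tau)$, induction shows that each $s_\tau$ is additive and that $s_m=s_\mu\prod_{\tau=\mu}^{m-1}(s_\tau+s_\tau(v_\tau))$. Expanding the product gives $\deg(s_m-s_\mu X)\le\deg X$. Hence
\begin{equation*}
\frac{f}{X\Delta}-\frac{\Theta f}{s_m}=\frac{f}{s_m}\cdot\frac{s_m-s_\mu X}{X\Delta}
\end{equation*}
vanishes at infinity, and the two fractions on the left have the same polynomial part.
\end{IEEEproof}

The choices $\Theta=s_\mu$ and $\Theta=\prod_{j<n-k}(x-\omega_j)$ give Lemmas 2 and 3 of \cite{THPC}.

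\section{Proposed Decoding Algorithm}\label{sec:dec}

We now prove the main theorem, taking the four usual decoding steps in turn.

\begin{theorem}\label{thm:main}
For every GRS or alternant code given by \eqref{eq:check} over $GF(2^m)$ with $n-k\ge2$, Algorithm~\ref{alg:dec} corrects every pattern of at most $\lfloor(n-k)/2\rfloor$ errors in
\begin{equation*}
O(2^m\log(n-k)+(n-k)\log^2(n-k))
\end{equation*}
operations in $GF(2^m)$, with an absolute implied constant. If $n>2^{m-1}$, this is the bound \eqref{eq:bound}.
\end{theorem}

\subsection{Syndrome Computation}

The field $\F$ is the union of $2^m/\epsilon$ cosets $A$ of $V$, all parallel to $\Omega$. The set $a-\Omega$ is the same for all $a\in A$, so $T$ is constant on $A$, and its value there costs $O(\epsilon)$ operations. The terms of \eqref{eq:Sb} with $\alpha_i\in A$ form a Cauchy sum on $A$, which Lemma~\ref{lem:cauchy}(i) evaluates on $\Omega$. Adding over all $A$ gives the values $S(b)$ in $O(2^m\log\epsilon)$ operations.

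\subsection{The Key Equation}

The next lemma is the recursion of \cite{BL}, carried out on Cauchy sums.

\begin{lemma}\label{lem:solve}
Let $A$ be a block of size $\ell$, let a column vector $\sigma_a\in\K^2$ be given for each $a\in A$, and let $d\in\mathbb Z^2$. There are $\delta\in\mathbb Z^2$ and $P\in\K[x]^{2\times2}$ such that
\begin{enumerate}
\item[(a)] $P(a)\sigma_a=0$ for all $a\in A$;
\item[(b)] $\det P=T_A$;
\item[(c)] $\delta_1+\delta_2=d_1+d_2+\ell$, and $\deg P_{ij}\le\delta_i-d_j$ for all $i,j$.
\end{enumerate}
Moreover, the entries of $P/T_A$ are Cauchy sums on $A$, and they and $\delta$ can be computed in $O(\ell\log^2 2\ell)$ operations.
\end{lemma}

\begin{IEEEproof}
First let $A=\{a\}$. The statement is symmetric in the indices $1$ and $2$. If $\sigma_a$ has a zero entry, let it be the second one; otherwise arrange that $d_1\le d_2$. In both cases $\sigma_a=(u,cu)^{\mathsf T}$, where $c=0$ or $d_1\le d_2$. Then
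\begin{equation*}
P=\begin{pmatrix}x-a&0\\-c&1\end{pmatrix},\qquad \delta=(d_1+1,d_2)
\end{equation*}
have all the required properties.

For $\ell>1$, split $A$ into parallel blocks $A_1$ and $A_2$. Solve the problem $(A_1,\sigma,d)$, obtaining $(P^{(1)},\tilde d)$. Compute $\tilde\sigma_a=(P^{(1)}/T_{A_1})(a)\,\sigma_a$ for $a\in A_2$ by Lemma~\ref{lem:cauchy}(i). Solve the problem $(A_2,\tilde\sigma,\tilde d)$, obtaining $(P^{(2)},\delta)$. Put $P=P^{(2)}P^{(1)}$, and compute $P/T_A=(P^{(2)}/T_{A_2})(P^{(1)}/T_{A_1})$ by Lemma~\ref{lem:cauchy}(iii).

Property (a) holds on $A_1$ by the first call and on $A_2$ by the second. Property (b) holds because determinants multiply. For (c), each call adds $\ell/2$ to the sum of the two integers, and
\begin{equation*}
\deg\bigl(P^{(2)}_{il}P^{(1)}_{lj}\bigr)\le(\delta_i-\tilde d_l)+(\tilde d_l-d_j)=\delta_i-d_j.
\end{equation*}
The cost satisfies $C(\ell)\le2C(\ell/2)+O(\ell\log\ell)$, which gives the bound.
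\end{IEEEproof}

\begin{lemma}\label{lem:recover}
In $O(\epsilon\log^2\epsilon)$ operations, the values $S(b)$ yield Cauchy sums $\hat\Lambda=\Lambda/T$ and $\hat Z=Z/T$ on $\Omega$ such that $Z/\Lambda=R$ and the polynomials $\Lambda$ and $Z$ have no common root in $\F$.
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:solve} with
\begin{equation}\label{eq:input}
A=\Omega,\qquad\sigma_b=(S(b),-1)^{\mathsf T},\qquad d=(-t,\;t+1-\epsilon).
\end{equation}
Then $\delta_1+\delta_2=1$, so some $\delta_i\le0$. Let $(\Lambda,Z)$ be row $i$ of $P$. By (a) and (c), this pair satisfies \eqref{eq:key}, as does $(\lambda,z)$. Hence $\Lambda z-Z\lambda$ vanishes on $\Omega$ and has degree less than $\epsilon$, so it is zero. If $\Lambda=0$, then also $Z=0$, contradicting (b). Thus $Z/\Lambda=z/\lambda=R$. Finally, a common root of $\Lambda$ and $Z$ is a root of $\det P=T$, so it lies outside $\F$.
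\end{IEEEproof}

\subsection{Chien Search}

Since $T(\alpha_i)\ne0$, equation \eqref{eq:R} shows that the poles of $R$ are exactly the $\alpha_i$ with $i\in E$, and that they are simple. By Lemma~\ref{lem:recover}, the roots of $\Lambda$ in $\F$ are exactly these poles, and they are simple too. Therefore
\begin{equation}\label{eq:chien}
E=\{i\mid\hat\Lambda(\alpha_i)=0\}.
\end{equation}
Applying Lemma~\ref{lem:cauchy}(i) once for each coset of $V$ in $\F$ evaluates $\hat\Lambda$ on $\F$ in $O(2^m\log\epsilon)$ operations.

\subsection{Forney's Formula}

For $i\in E$, the point $\alpha_i$ is a simple zero of $\hat\Lambda$, so the residue of $R=\hat Z/\hat\Lambda$ there is $\hat Z(\alpha_i)/\hat\Lambda'(\alpha_i)$. Comparison with \eqref{eq:R} gives
\begin{equation}\label{eq:forney}
e_i=\frac{\hat Z(\alpha_i)}{y_i\,T(\alpha_i)\,\hat\Lambda'(\alpha_i)}.
\end{equation}
The values $T(\alpha_i)$ are known from the syndrome computation. Parts (i) and (ii) of Lemma~\ref{lem:cauchy} evaluate $\hat Z$ and $\hat\Lambda'$ on $\F$ in $O(2^m\log\epsilon)$ operations.

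The four steps recover $\mathbf e$ in $O(2^m\log\epsilon+\epsilon\log^2\epsilon)$ operations. Since $\epsilon<2(n-k)$, Theorem~\ref{thm:main} is proved. Table~\ref{tab:cmp} compares this proof with that of \cite{THPC}.

\begin{algorithm}[ht]
\caption{Decoding by Partial Fractions}\label{alg:dec}
\begin{algorithmic}[1]
\REQUIRE $\mathbf r=\mathbf c+\mathbf e$, where $\mathbf e$ has weight at most $t$.
\ENSURE $\mathbf c$.
\STATE Compute $S(b)$ for $b\in\Omega$ from \eqref{eq:Sb}, one coset of $V$ at a time.
\STATE Run Lemma~\ref{lem:solve} on \eqref{eq:input}. Let $(\hat\Lambda,\hat Z)$ be row $i$ of $P/T$, where $\delta_i\le0$.
\STATE Evaluate $\hat\Lambda$, $\hat\Lambda'$, and $\hat Z$ on $\F$ by Lemma~\ref{lem:cauchy}.
\STATE Read off $E$ from \eqref{eq:chien} and $\mathbf e$ from \eqref{eq:forney}.
\RETURN $\mathbf r-\mathbf e$.
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\caption{What the Two Proofs of \eqref{eq:bound} Require}\label{tab:cmp}
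\centering
\begin{tabular}{|p{0.2\textwidth}|p{0.42\textwidth}|p{0.26\textwidth}|}
\hline
Task & Proof in \cite{THPC} & This proof\\
\hline
Fast arithmetic & LCH basis, FFT and IFFT from \cite{LCH} & Lemma~\ref{lem:cauchy}\\
\hline
Syndrome & Three lemmas, and two identities from \cite{LAH} & \eqref{eq:Sb} and Lemma~\ref{lem:syn}\\
\hline
$n-k\ne2^\mu$ & One more lemma, a polynomial division, and arbitrary-length transforms from \cite{TH} & No extra step\\
\hline
Key equation & Fast modular approach from \cite{TH} & Lemmas~\ref{lem:solve} and~\ref{lem:recover}\\
\hline
Error values & A third polynomial, recovered from the key equation & The residue \eqref{eq:forney}\\
\hline
\end{tabular}
\end{table}

\section{Separable Goppa Codes}\label{sec:goppa}

Let $G\in\F[x]$ be squarefree of degree $\rho\ge1$, with $G(\alpha_i)\ne0$ for all $i$. The binary Goppa code of $G$ is the set of $\mathbf c\in GF(2)^n$ with $\sum_i c_i/(x-\alpha_i)\equiv0\pmod{G}$. It is classical \cite[Ch.~12, \S3]{MS} that this code equals the binary Goppa code of $G^2$, which is the alternant code given by \eqref{eq:check} with $2\rho$ checks and $y_i=G(\alpha_i)^{-2}$. Theorem~\ref{thm:main} thus yields the application made in \cite{THPC}.

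\begin{corollary}
Suppose that $n>2^{m-1}$ and $2\rho<n$, and that the values $G(\alpha_i)^{-2}$ are stored with the code. Then up to $\rho$ errors in the binary Goppa code of $G$ can be corrected in $O(n\log2\rho+\rho\log^22\rho)$ operations in $GF(2^m)$.
\end{corollary}

For a binary received vector, \eqref{eq:chien} already determines $\mathbf e$, and \eqref{eq:forney} can be skipped.

\section{Conclusion}\label{sec:con}

For GRS and alternant codes over $GF(2^m)$ with $n>2^{m-1}$, the decoding bound \eqref{eq:bound} follows from the halving identity \eqref{eq:halve}, a degree count for the syndrome, and a $2\times2$ recursion with known determinant.

Two issues are left open. The first is the constant factor. Arithmetic in $\K$ is more expensive than in $\F$, we have not implemented the algorithm, and we do not claim to match the operation counts reported in \cite{THPC}. The second is whether \eqref{eq:bound} holds for arbitrary locators when $2^m$ is much larger than $n$, a case covered by neither proof.

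\begin{thebibliography}{99}

\bibitem{WB} L. R. Welch and E. R. Berlekamp, ``Error correction for algebraic block codes,'' U.S. Patent 4,633,470, 1986.

\bibitem{Ber} D. J. Bernstein, ``Understanding binary-Goppa decoding,'' \emph{IACR Commun. Cryptol.}, vol.~1, no.~1, 2024.

\bibitem{GM} S. Gao and T. Mateer, ``Additive fast Fourier transforms over finite fields,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, 2010.

\bibitem{LCH} S.-J. Lin, W.-H. Chung, and Y. S. Han, ``Novel polynomial basis and its application to Reed-Solomon erasure codes,'' in \emph{Proc. FOCS}, 2014; arXiv:1404.3458.

\bibitem{McBits} D. J. Bernstein, T. Chou, and P. Schwabe, ``McBits: Fast constant-time code-based cryptography,'' in \emph{Proc. CHES}, 2013.

\bibitem{LAH} S.-J. Lin, T. Y. Al-Naffouri, and Y. S. Han, ``FFT algorithm for binary extension finite fields and its application to Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, 2016.

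\bibitem{TH} N. Tang and Y. S. Han, ``New decoding of Reed-Solomon codes based on FFT and modular approach,'' arXiv:2207.11079, 2022.

\bibitem{THPC} N. Tang, Y. S. Han, D. Pei, and C. Chen, ``A fast decoding algorithm for generalized Reed-Solomon codes and alternant codes,'' arXiv:2502.02356, 2025.

\bibitem{AF} K. Araki and I. Fujita, ``Generalized syndrome polynomials for decoding Reed-Solomon codes,'' \emph{IEICE Trans. Fundamentals}, vol.~E75-A, 1992.

\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{RL} R. M. Roth and A. Lempel, ``On MDS codes via Cauchy matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~6, 1989.

\bibitem{Wang} H. Wang, ``Explicit asymptotically good linear tree codes with efficient decoding,'' arXiv:2612.00857, 2026.

\bibitem{ECFFT} E. Ben-Sasson, D. Carmon, S. Kopparty, and D. Levit, ``Elliptic curve fast Fourier transform (ECFFT) Part I: Fast polynomial algorithms over all finite fields,'' arXiv:2107.08473, 2021.

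\bibitem{BL} B. Beckermann and G. Labahn, ``A uniform approach for the fast computation of matrix-type Pad\'e approximants,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~15, no.~3, 1994.

\bibitem{Nie} J. S. R. Nielsen, ``Fast K\"otter-Nielsen-H{\o}holdt interpolation in the Guruswami-Sudan algorithm,'' arXiv:1406.0053, 2014.

\bibitem{NST} V. Neiger, M. Safey El Din, and K. Tran, ``Refined complexity bounds for rational reconstruction and XGCD through Pad\'e approximants and Cauchy interpolants,'' arXiv:2609.21051, 2026.

\bibitem{OP} V. Olshevsky and V. Pan, ``A unified superfast algorithm for boundary rational tangential interpolation problems and for inversion and factorization of dense structured matrices,'' in \emph{Proc. FOCS}, 1998.

\end{thebibliography}

\end{document}
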